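# Clique Family Inequalities and List Colourings of Quasi-Line Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahn proved that Edmonds' matching polytope determines the list chromatic index of a multigraph asymptotically. For quasi-line graphs, the stable set polytope is described by non-negativity, clique and clique family inequalities. We study the linear relaxation of list colouring that takes one point of this polytope for each colour.

Suppose that no colour gives a vertex weight more than a sufficiently small $\delta$. We prove that a connected quasi-line graph which is not a fuzzy circular interval graph can be coloured from its lists as soon as every vertex has total weight at least $1+\delta^\beta$, where $\beta>0$ is an absolute constant. No bound on the order or on the degrees is needed. For fuzzy circular interval graphs with stability number $\alpha\ge2$, a further factor $1+\frac1{\alpha-1}$ suffices, and the excess $\frac1{\alpha-1}$ is asymptotically best possible. We also show that every quasi-line graph has choice number $\chi_f+O(\chi_f^{1-\beta/2})$, where $\chi_f$ is its fractional chromatic number.

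**Keywords:** *polyhedral combinatorics, stable set polytope, quasi-line graphs, list colouring.*

## 1 Introduction

Edmonds' description of the matching polytope [8] has consequences well beyond optimization. One of the deepest is Kahn's theorem [13] that the list chromatic index of a multigraph is asymptotic to its fractional chromatic index. Thus, when all lists are long and have the same size, stars and odd sets are essentially the only obstructions to colouring the edges.

Oriolo [18] introduced clique family inequalities as the counterpart of odd set inequalities for quasi-line graphs. He conjectured that they give all non-trivial facets of the stable set polytope other than clique inequalities. This was proved by Chudnovsky and Seymour [5] and by Eisenbrand, Oriolo, Stauffer and Ventura [9]. King and Reed [15] then showed that the chromatic number of a quasi-line graph is asymptotic to its fractional chromatic number.

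For lists, Gravier and Maffray [11] conjectured that choice number and chromatic number agree on claw-free graphs. The perfect case was recently settled [16]. For edge colourings of *simple* graphs, Molloy and Reed [17] obtained a polynomial error term. Bonamy, Delcourt, Lang and Postle [3] allowed lists of different sizes, provided that the minimum degree is at least polylogarithmic in the maximum degree.

In this paper we ask whether the polytope can tell that a *given* list assignment is colourable. The natural relaxation chooses a point of the polytope for each colour, supported on the vertices that may use that colour. We show that, when all weights are small, a polynomially small slack suffices to round this relaxation (Theorem 2.4). The only exceptions occur among fuzzy circular interval graphs. There we determine the necessary slack up to a factor tending to one as the stability number grows (Proposition 6.1).

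It follows that large lists of arbitrarily different sizes are colourable if their reciprocal sizes satisfy the clique and clique family inequalities with the corresponding slack (Corollary 2.5). For lists of equal size we remove the exception and extend Kahn's theorem to all quasi-line graphs with a polynomial error term (Theorem 2.6). To our knowledge, such an error term was not known even for line graphs of multigraphs.

The dividing line is polyhedral. Outside the circular case, only clique family inequalities with $p=2$ are needed, and these are insensitive to small perturbations of the cliques (Lemma 5.2). This allows us to treat whole groups of vertices as twins.

Several ideas come from earlier work. Using a separate distribution for each colour is Kahn's idea [13]. The merging of stable sets in Section 3 adapts the rounding of matchings by Chekuri, Vondrák and Zenklusen [4]; repeated halving of families of matchings is also used in [20]. Section 4 uses Rödl's nibble [19], and treats pairs of large codegree through a matching, as Kahn and Kayll [14] do.

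The paper is organized as follows. We close this section with definitions and tools. In Section 2 we review quasi-line graphs and state our results. Sections 3 and 4 contain two independent lemmas, which are combined in Section 5. Section 6 deals with circular graphs, and Section 7 with open questions.

### 1.1 Notations and definitions

Graphs are finite. A graph is *quasi-line* if every neighbourhood is the union of two cliques. We write $\alpha$, $\chi$ and $\chi_f$ for the stability, chromatic and fractional chromatic numbers. The convex hull of the incidence vectors of stable sets is $STAB(G)$, and $x(W)=\sum_{v\in W}x_v$.

Given finite lists $L(v)$, an *$L$-colouring* is a proper colouring in which each vertex gets a colour from its list. The *choice number* $ch(G)$ is the least $\ell$ such that one exists whenever all lists have size $\ell$. Put $V_c=\{v:c\in L(v)\}$.

A *fractional $L$-colouring* is a family of vectors $x^c\in STAB(G)$, one for each colour, with $x^c$ supported on $V_c$. Its *height* is $\max_{v,c}x^c_v$, and its *coverage* is $\min_v\sum_cx^c_v$.

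In a weighted hypergraph, the *degree* of a vertex is the total weight of the edges containing it. The *codegree* of a pair is defined likewise. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.2 Tools

In (T1)–(T3), everything is a function of independent random variables.

**(T1)** *Local Lemma* [1]. Suppose that, for each of finitely many bad events, the bad events sharing a variable with it, itself included, have total probability at most $1/4$. Then all bad events can be avoided.

**(T2)** Let $X=\sum_iX_i$ with $0\le X_i\le a_i$. Suppose that, for each variable, the sum of the $a_i$ over the terms depending on it is at most $b$. Then
$$P(|X-EX|\ge t)\le2\exp\Big(-\frac{t^2}{2b(EX+t)}\Big).$$
Indeed, Finner's inequality [10] with exponents $b/a_i$ gives $Ee^{sX}\le\exp((e^{sb}-1)EX/b)$ for all real $s$, and Chernoff's argument applies.

**(T3)** Let $Z$ be a non-negative integer function which each variable changes by $O(1)$. Suppose that $Z\ge s$ can always be certified by $O(s)$ variables. Then $P(Z\ge s)\le2e^{-\Omega(s)}$ for $s\ge4EZ$. This follows from the inequalities of Talagrand and Markov [1].

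**(T4)** *Beck–Fiala* [2]. Suppose that each coordinate of a real vector belongs to at most $t$ given sets. Then the coordinates can be rounded, each to its floor or ceiling, so that the sum over each set changes by at most $t$.

## 2 From odd sets to clique families

Let $\mathcal F$ be a family of $n$ cliques, repetitions allowed. Let $2\le p\le n$ and $r=n-p\lfloor n/p\rfloor$. Denote by $I(\mathcal F,p)$ the set of vertices in at least $p$ of the cliques, and by $O(\mathcal F,p)$ the set of those in exactly $p-1$. The *clique family inequality* [18] is
$$x(I(\mathcal F,p))+\frac{p-r-1}{p-r}\,x(O(\mathcal F,p))\le\Big\lfloor\frac np\Big\rfloor .$$

**Theorem 2.1** [5, 9] *If $G$ is quasi-line, then $STAB(G)$ is described by the non-negativity, clique and clique family inequalities.*

A *model* of a graph consists of a map $\varphi$ from its vertices to a line or an oriented circle, together with finitely many closed intervals covering the image. Each interval has two distinct endpoints, none contains another, and no two share an endpoint. We require that:

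- adjacent vertices are mapped into a common interval;
- two vertices mapped into an interval $J$ are adjacent, except possibly when their images are the two endpoints of $J$.

A graph with a model is a *fuzzy linear* or *fuzzy circular interval graph*, respectively. The preimage of a point is a *fibre*. Observe that a stable set has at most one vertex in an interval, unless it has exactly two, one at each endpoint.

A *linear* (*circular*) *interval graph* has a linear (cyclic) vertex order in which every edge lies in a clique of consecutive vertices. These graphs have models with $\varphi$ injective. They are quasi-line, and the linear ones are perfect.

A *strip* is a graph with a linear model and two cliques, its *ends*. The ends are the preimages of an initial and of a final part of the line, and may be empty. Take disjoint strips, partition the collection of their ends into classes, and turn the union of each class into a clique, called a *hub*. The resulting graph is a *composition*. Compositions are quasi-line, and they include all line graphs of multigraphs.

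**Theorem 2.2** [5, 6]

*(i) Every connected quasi-line graph is a composition or a fuzzy circular interval graph.*

*(ii) The stable set polytope of a composition is described by the non-negativity and clique inequalities together with*
$$x(I(\mathcal F,2))\le\frac{n-1}2\qquad\text{for all families }\mathcal F\text{ of }n\ge3\text{ cliques, }n\text{ odd}.\tag{1}$$

Part (ii) is often quoted for connected quasi-line graphs that are not fuzzy circular interval graphs. That form implies ours, since each component of a composition is an induced subgraph of such a graph. To see this, attach to a hub a path ending in a net, first making an extreme fibre a hub if there is none.

**Theorem 2.3** [15] *Every quasi-line graph satisfies $\chi\le\chi_f+3\sqrt{\chi_f}$.*

We can now state our results. For a connected quasi-line graph $G$, put $g(G)=1$ if $G$ is a composition, and $g(G)=\alpha(G)/(\alpha(G)-1)$ otherwise. Complete graphs are compositions, so this is well defined. Throughout, $\beta=1/30000$; we have not tried to optimize it.

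**Theorem 2.4** *There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. If a connected quasi-line graph $G$ has a fractional $L$-colouring of height at most $\delta$ and coverage at least $g(G)(1+\delta^\beta)$, then $G$ has an $L$-colouring.*

For compositions, the condition is close to necessary in the following sense. Suppose that every colour comes in $t\ge1/\delta_0$ copies, which belong to the same lists. An $L$-colouring is a fractional one of coverage 1. Conversely, a fractional one of coverage at least 1 can be lowered and averaged over the copies so that its height is at most $1/t$. Adding $\lceil t^{1-\beta}\rceil$ copies of each colour then makes the graph colourable.

**Corollary 2.5** *Let $G$ be a connected quasi-line graph whose lists have size at least $\ell$, where $\ell$ exceeds an absolute constant. If the vector*
$$x_v=\frac{g(G)(1+\ell^{-\beta/2})}{|L(v)|}$$
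*satisfies the clique and clique family inequalities, then $G$ has an $L$-colouring.*

**Proof.** By Theorem 2.1, $x\in STAB(G)$. Let $x^c$ agree with $x$ on $V_c$ and vanish elsewhere. Apply Theorem 2.4 with $\delta=4/\ell$. □

**Theorem 2.6** *Every quasi-line graph satisfies $ch\le\chi_f+O(\chi_f^{1-\beta/2})$.*

## 3 Random stable sets

A point of the stable set polytope is the mean of a random stable set. We need a random stable set that is generated locally and has small correlations.

**Lemma 3.1** *Let $\eta>0$ be sufficiently small, let $\Gamma$ be quasi-line, and let $\pi\in STAB(\Gamma)$. There is a random stable set $T$, determined by independent variables attached to the vertices, such that:*

*(i) $P(u\in T)\ge(1-2\eta)\pi_u-\eta^{50}$ for every vertex $u$;*

*(ii) $\mathrm{Var}\big(\sum_{u\in T}a_u\big)=O(\eta^{-2})\sum_ua_u^2$ for every real vector $a$;*

*(iii) the event $u\in T$ depends only on the variables within distance $\eta^{-3}$ of $u$.*

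**Proof.** Let $K=2^h$ be the least power of two with $K\ge\eta^{-50}$, and put $K'=K-3\sqrt K$. Replace each vertex $u$ by a clique of $\lfloor K'\pi_u\rfloor$ twins. The new graph is quasi-line and has $\chi_f\le K'$. By Theorem 2.3, $\Gamma$ has $K$ stable sets such that each $u$ lies in exactly $\lfloor K'\pi_u\rfloor$ of them.

Put $\xi=\eta/h$ and $\Lambda=\lceil\eta^{-2}\rceil$. We describe how to *merge* two stable sets $T'$ and $T''$. Since $\Gamma$ is claw-free, $T'\triangle T''$ induces paths and even cycles. Delete each of its vertices with probability $\xi/2$, and then delete all components with more than $\Lambda$ vertices. In each remaining component, keep either the part in $T'$ or the part in $T''$. The choice is made by a fair coin attached to the first vertex of the component in a fixed order. Keep also $T'\cap T''$. The kept vertices form a stable set.

A vertex is deleted with probability at most $\xi/2+2(1-\xi/2)^{\lfloor\Lambda/2\rfloor}\le\xi$. Hence, by one more independent deletion at each vertex, we can arrange that $u$ is kept with probability exactly
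$$(1-\xi)\,\frac{1_{T'}(u)+1_{T''}(u)}2 .\tag{2}$$
The outcome at $u$ depends only on what happens within distance $\Lambda$ of $u$ in $\Gamma[T'\cup T'']$.

Place the $K$ stable sets at the leaves of a complete binary tree. Merge upwards, with fresh variables at each merge, and let $T$ be the set at the root. Then (i) follows from (2), and (iii) follows from $h\Lambda\le\eta^{-3}$.

For (ii), condition on the two inputs of a merge. Each indicator in the output is then independent of all but $O(\Lambda)$ others, so the conditional variance is $O(\Lambda)\sum a_u^2$. The two inputs are independent. Let $v_j$ be the largest variance at level $j$ above the leaves. By (2) and the law of total variance, $v_j\le O(\Lambda)\sum a_u^2+v_{j-1}/2$. Since $v_0=0$, this gives (ii). □

## 4 Demands and resources

In this section we consider hypergraphs, with parallel edges allowed, whose vertices are divided into *demands* and *resources*. Each edge has one or two demands, and one, two or three resources. When every edge has one demand, the next lemma is a weighted form of known results [7, 12]. Our point is that two demands may have large codegree.

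**Lemma 4.1** *Let $\kappa>0$ be sufficiently small. Suppose that such a hypergraph has non-negative edge weights for which:*

*(i) demands have degree at least $1+\kappa^{1/500}$, and resources have degree at most 1;*

*(ii) every pair containing a resource has codegree at most $\kappa$;*

*(iii) the pairs of demands that lie in a common edge form a bipartite graph.*

*Then the demands can be covered by edges no two of which share a resource.*

**Proof.** Put $\zeta=\kappa^{1/100}$, $\gamma=\zeta^{1/4}$ and $\rho=\zeta^{20}$. We may always remove a demand from an edge, and delete an edge with no demand, since this only makes the task harder.

Apply (T4), in units of $\kappa$, to the degrees and codegrees. We may thus assume that all edges have weight $\kappa$, at the price of errors $O(\kappa)$ in (i) and (ii). We may also assume that all degrees are at most 2, so every vertex lies in $O(1/\kappa)$ edges.

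In Steps 1–3, every bad event shares variables with $\kappa^{-O(1)}$ others and has probability at most $e^{-1/\zeta}$. Hence (T1) applies each time.

*Step 1: a reserve.* Reserve each resource independently with probability $\gamma$. By (T2) with $b=O(\kappa)$, we can ensure two properties at every demand. Its edges with all resources reserved have weight at least $\gamma^3/2$, and its edges with no resource reserved have weight at least $1+\gamma$.

Let $\mathcal H$ consist of the edges with no reserved resource. After rescaling and removing demands from edges, all degrees in $\mathcal H$ are at most 1, and those of demands are at least $1-\kappa$.

For a reserved resource $r$, let $X_r$ be the set of demands sharing an edge with $r$. We call it a *test set*; it has size $O(1/\kappa)$. In Steps 2 and 3 we find a matching in $\mathcal H$ that misses only $O(\zeta/\kappa)$ demands of each test set.

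*Step 2: pairs of large codegree.* Call a pair of demands *heavy* if its codegree is at least $\rho$. The edges containing a heavy pair form a *group*, which is *at* both of its demands. The remaining edges containing a demand $v$ form the *own group* of $v$, which is at $v$ only. If this own group has weight less than $\zeta$, remove $v$ from its edges and discard the group. Every edge now belongs to one or two groups.

Let $y_f$ be the weight of a group $f$, and let $\omega(e)$ be the weight of $e$ divided by $\prod_{f\ni e}y_f$. We keep $\omega$ fixed and vary $y$. Define
$$\ell_r(y)=\sum_{e\ni r}\omega(e)\prod_{f\ni e}y_f,\qquad d_f(y)=\sum_{e\in f}\omega(e)\prod_{f'\ni e,\ f'\ne f}y_{f'},\qquad s_v(y)=1-\sum_{f\text{ at }v}y_f .$$
Initially $\ell_r\le1$, $d_f=1$ and $0\le s_v\le2\zeta$. With respect to $\omega$,
$$\text{non-heavy pairs of demands have codegree}\le\rho/\zeta^2,\quad\text{pairs with a resource have codegree }O(\kappa/\rho).\tag{3}$$

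Round $y$ down to multiples of $2^{-h}$, where $\zeta\rho/2<2^{-h}\le\zeta\rho$. This changes the three quantities by $O(\zeta)$. We now make $y$ integral in $h$ rounds.

Suppose that all $y_f$ are multiples of $u=2^{-j}\le1/2$. Call $f$ *odd* if $y_f/u$ is odd. At each demand, pair up the odd groups, leaving at most one unpaired. The pairings join the odd groups into paths and cycles, and the cycles are even by (iii). Fix a bipartition of each component.

Put $\Lambda=\lceil\zeta^{-2}\rceil$. A component with at most $2\Lambda$ groups is a single *block*. Divide each larger component into blocks of between $\Lambda$ and $2\Lambda$ consecutive groups. In each of these blocks choose a uniformly random group, lower its value by $u$, and cut the component there. In each resulting piece, and in each uncut component, a fair coin decides which side of the bipartition is raised by $u$; the other side is lowered by $u$. We attach the coin to the block of the preceding cut, or to the first block if there is none.

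The new vector $y'$ consists of multiples of $2u$. Two paired groups are never both raised, and a demand with an unpaired odd group has $s_v\ge u$. Thus $s_v(y')\ge0$. Moreover,
$$(1-1/\Lambda)y_f\le Ey'_f\le y_f .$$
Each $y'_f$ depends on at most two blocks, and each block influences at most $4\Lambda$ groups.

Before making the random choices, delete every edge whose two groups depend on a common block. By (3), this lowers each $d_f$ by $O(\Lambda\rho/\zeta^2)=O(\zeta^{16})$. The factors in each remaining product are independent. Hence, in expectation, $\ell_r$ does not increase, while $d_f$ and $s_v$ change by $O(\zeta^2)$.

Regard the choices of each block as one variable. By (3), (T2) applies with $b=O(\zeta^{16})$ to $\ell_r$, to $d_f$, and to $\kappa\sum_{v\in X_r}(1-s_v)$. We can therefore keep all of these within $\zeta^2$ of their expectations.

After $h=O(\log(1/\zeta))$ rounds, $y$ is a 0/1 vector, and at most one group at each demand has value 1. Keep the edges all of whose groups have value 1, with weights $\omega$. Contract each selected heavy pair to a single demand, and abandon the demands with $s_v=1$. Each test set loses $O(\zeta/\kappa)$ demands. After rescaling, all degrees are at most 1, those of demands are $1-O(\zeta)$, and by (3) *all* codegrees are at most $\zeta^{18}$.

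*Step 3: the nibble.* Perform $m=\lceil\zeta^{-1}\ln(1/\zeta)\rceil$ rounds of the following procedure, where $w$ denotes the current weights.

Activate each edge $e$ with probability $1-\exp(-\zeta w(e))$. Discard each vertex $u$ with probability $1-\exp(-\zeta(1-\deg u))$. Add to the matching every active edge that meets no other active edge. A vertex *survives* if it is not discarded and lies in no active edge; this has probability exactly $\exp(-\zeta)$. Keep the edges all of whose vertices survive, and multiply the weight of each such edge by $\exp(\zeta(|e|-1))$.

Over all rounds the weights grow by a factor $O(\zeta^{-4})$, so codegrees stay $O(\zeta^{14})$. If $u$ survives, its new degree is
$$\sum_{e\ni u}w(e)\exp(\zeta(|e|-1))\,1[\text{all of }e\setminus\{u\}\text{ survives}].$$
This sum has expectation $\deg u+O(\zeta^{14})$, and (T2) applies with $b=O(\zeta^{14})$. We require it to be within $\zeta^3$ of $\deg u$, and then divide all weights by $1+\zeta^3$. Thus degrees stay at most 1, and those of demands stay $1-O(\zeta)$ through all $m$ rounds.

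Let $X$ be the set of current demands that come from a given test set. By (T2), we may require that at most $\exp(-\zeta)|X|+\zeta^3/\kappa$ of them survive.

Let $Z$ count the members of $X$ that are discarded or lie in an active edge meeting another active edge. Then $EZ=O(\zeta^2)|X|$. Each counted demand is certified by at most two variables. One variable changes $Z$ by at most 12, since an edge meets at most five isolated active edges. By (T3), we may also require $Z\le O(\zeta^2)|X|+\zeta^3/\kappa$.

Every demand of $X$ that neither survives nor is counted by $Z$ is matched. After $j$ rounds, $|X|=O(\exp(-\zeta j)+\zeta^2)/\kappa$. Summing over the rounds, each test set is left with $O(\zeta/\kappa)$ uncovered demands.

*Step 4: using the reserve.* Each uncovered demand chooses, uniformly at random, one of its edges with all resources reserved. Each choice has probability at most $2\kappa/\gamma^3$, and a demand shares $O(1)$ edges with any resource. Hence the expected number of choices using a given resource is $O(\zeta/\gamma^3)=O(\gamma)$.

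For two uncovered demands, consider the bad event that their choices share a resource. The bad events involving a fixed demand have total probability $O(\gamma)$. By (T1), they can all be avoided. □

## 5 Rounding a fractional colouring

In this section $G$ is either a composition, or a graph with a circular model and $\alpha=\alpha(G)\ge2$.

In the first case we normalize the strips. A vertex in both ends of its strip is adjacent to the whole strip through hubs, so it can be made a strip by itself. Unite all such strips that lie in the same hubs into a *bundle*: a clique equal to both of its ends, mapped to an interior point of a single interval. Now every strip other than a bundle has disjoint ends, and two distinct hubs meet in at most one bundle.

In the second case we regard $G$ as one circular strip, with no ends and no hubs. The images of a fixed maximum stable set divide the circle into $\alpha$ half-open arcs, called *gaps*. The part of an interval outside a given gap is connected. Otherwise the interval would contain two vertices of the stable set, one of them in its interior.

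Call a vector $x$ *flexible* if $x_v=P(v\in S)$ for a random stable set $S$ such that one of the following holds:

- (a) we are in the first case;
- (b) we are in the second case, and $S$ always avoids one fixed gap;
- (c) we are in the second case, and $P(S=\emptyset)\ge1/\alpha$.

Lowering coordinates preserves flexibility.

**Proposition 5.1** *Let $\delta>0$ be sufficiently small, and let $x^c$ be finitely many flexible vectors with entries at most $\delta$. The vertices with $\sum_cx^c_v\ge1+\delta^\beta$ can be properly coloured so that each gets a colour $c$ with $x^c_v>0$.*

Theorem 2.4 follows from this and Theorem 2.2(i). In the circular case, multiply all vectors by $1-1/\alpha$ to obtain (c).

For the proof, define $\eta$ and $\tau$ by $\delta=\eta^{50}$ and $\tau=\eta^{24}$.

### 5.1 Cells

Fix one flexible vector $x$ with entries at most $\delta$, and its random stable set $S$.

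Let $J$ be an interval whose first and last endpoints have fibres $A$ and $B$. Call $J$ *split* if $S$ meets both $A$ and $B$ with probability at least $\eta$. In that case no other interval contains both endpoints of $J$.

We divide the weight of each vertex among copies of it, called *atoms*. If $J$ is split, then for each non-adjacent pair $a\in A$, $b\in B$ we create a copy of $a$ and a copy of $b$. Both have weight $P(a,b\in S)$, and we call them *mates*. These copies form two sets $A^+$ and $B^+$ of equal weight, the *paired cells* of $J$. The remaining weight of every vertex goes to one *plain* atom.

We say that $S$ *hits* two mates if it contains both of their vertices. Every other vertex of $S$ hits its plain atom. So the weight of an atom is the probability that it is hit.

Order the atoms of each strip by $\varphi$, putting every $A^+$ first and every $B^+$ last in its fibre. Divide this sequence into runs, each lying in an interval without containing both of its endpoints, so that every interval meets $O(1)$ runs. A greedy sweep does this: from the first unused fibre, go as far as one interval reaches, and let the last point reached form a run of its own. Cut the runs further on both sides of each paired cell, and at the boundaries of ends and gaps.

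Finally, divide each run of plain atoms into consecutive *plain cells* of weight between $\tau$ and $2\tau$, and at most one *light cell* of weight less than $\tau$. A bundle has at most one light cell. Every cell represents a clique, and lies inside or outside each hub and each gap.

Two cells of a strip are *near* if some interval meets both and they are not the two paired cells of a split interval. An interval has weight at most 2, and the intervals meeting a given cell are covered by three intervals. Hence
$$\text{each cell is near }O(1/\eta)\text{ light cells and }O(1/\tau)\text{ cells in all.}\tag{4}$$

Define a graph $\Gamma$. Its *nodes* are the cells that are not light, together with one *port* $z_Q$ for each hub $Q$. We regard $z_Q$ as lying in $Q$ only. Two nodes are adjacent if they are near or lie in a common hub. The port $z_Q$ is hit when a light cell in $Q$ is hit. Let $\pi_u$ be the probability that node $u$ is hit.

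**Lemma 5.2** *The graph $\Gamma$ is quasi-line, and $\pi\in(1+O(\eta))\,STAB(\Gamma)$.*

**Proof.** Suppose that $C$ and $C'$ are near through an interval $J$. The cells met along $J$ from $C$ to $C'$ are pairwise near. Indeed, if they included the two paired cells of a split interval, that interval would be $J$. These two cells are first and last in $J$, so they would be $C$ and $C'$.

Thus nearness defines a linear interval graph on each linear strip, and the cells in an end are pairwise near. In case (a), $\Gamma$ is therefore a composition. In cases (b) and (c), it is a circular interval graph, which becomes a linear interval graph when the cells of any one gap are deleted.

For a clique $F$ of $\Gamma$, let $N_F$ be the number of its nodes that are hit.

*Claim.* $E\max(N_F-1,0)=O(\eta)$, provided in cases (b) and (c) that $F$ avoids a gap.

Suppose first that $F$ consists of pairwise near cells. An interval $J$ meets its first and last cells and contains all the others. Each of the two extreme cells either lies in $J$ or is plain, and so has weight at most $2\tau$. If $J$ is not split, then $S$ has two vertices in $J$ with probability less than $\eta$. If $J$ is split and $S$ has two vertices in it, then they hit its two paired cells, which are not both in $F$. Hence $N_F\le4$ and $P(N_F\ge2)\le\eta+4\tau$.

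It remains to treat a general clique in case (a). Two nodes of a common hub are never both hit. So we may assume that some strip $W$ contains two cells of $F$ with no common hub. Any node of $F$ outside $W$ then lies in two hubs, and so in a bundle. Thus $W$ is unique, and any two hit nodes of $F$ lie in $W$.

If the ends of $W$ are in different hubs, the cells of $F$ in $W$ are pairwise near. If they are in the same hub, omitting either end leaves a set of pairwise near cells, and any two hit nodes lie together in one of these two sets. The previous estimate applies in both situations. *(End of the claim.)*

In case (a), the claim gives $\pi(F)\le1+O(\eta)$ for every clique. Let $\mathcal F$ be a family of $n\ge3$ cliques, $n$ odd, and put $D=\sum_{F\in\mathcal F}\max(N_F-1,0)$. The number of hit nodes in $I(\mathcal F,2)$ is at most $\lfloor(n+D)/2\rfloor\le(n-1)/2+D$. Taking expectations,
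$$\pi(I(\mathcal F,2))\le\frac{n-1}2+O(\eta n)=(1+O(\eta))\frac{n-1}2 .$$
Theorem 2.2(ii) now gives the lemma.

In case (b), $\Gamma$ is a linear interval graph and hence perfect, so the clique inequalities suffice.

In case (c), put $\theta=1-1/\alpha\ge1/2$. A clique avoiding a gap has $\pi(F)\le P(S\ne\emptyset)+O(\eta)\le\theta+O(\eta)$. So setting $\pi$ to zero on one gap gives a vector of $(\theta+O(\eta))\,STAB(\Gamma)$. The average of these $\alpha$ vectors is $\theta\pi$. □

### 5.2 Proof of Proposition 5.1

Call the vertices to be coloured *demands*. By lowering coordinates, assume that $\sum_cx^c_v$ equals $1+\delta^\beta$ on demands and 0 elsewhere. Construct atoms, cells, $\Gamma$ and $\pi$ separately for each colour.

*Removing tiny weights.* Use (T4) to round all atom weights to multiples of $\delta$, treating two mates as one coordinate. We control the total weight of each vertex, of each vertex in each colour, of each cell, and of the light cells of each hub in each colour. Each coordinate occurs in at most six of these sums, so each sum changes by at most $6\delta$.

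Write $\bar x$ for the new weights, and leave $\Gamma$ and $\pi$ unchanged. Delete atoms and light cells of weight zero. Now every vertex and every cell has $O(1/\delta)$ atoms, and every hub has $O(1/\delta)$ cells of each colour.

*The random experiment.* We perform the following independently for each colour. Extend $\Gamma$ to $\Gamma^+$ by adding the light cells, each adjacent only to the cells near it. Draw $T$ by Lemma 3.1, for the vector $\pi/(1+O(\eta))$ given by Lemma 5.2. Independently, *call* each port and each light cell with probability $\eta^2$.

A node of $\Gamma^+$ is *open* if it is called or belongs to $T$, and none of its neighbours is called. The open nodes form a stable set. No neighbour of a port is ever called. By (4) and Lemma 3.1(i), every non-light cell $C$ and every port $z$ satisfy
$$P(C\text{ open})\ge(1-O(\eta))\pi_C,\qquad P(z\text{ open})\ge(1-O(\eta))\pi_z+\eta^2/2 .\tag{5}$$

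An atom of a non-light cell $C$ *needs* only $C$. An atom of a light cell $U$ needs $U$ and the ports of the hubs containing $U$. Let $q_U$ be the probability that all these nodes are open; then $q_U\ge\eta^6/2$.

If all nodes needed by an atom $a$ are open, give it weight $w(a)=\bar x(a)/\pi_C$ or $w(a)=\bar x(a)/q_U$, respectively. Otherwise give it weight zero. A non-light cell then has total weight at most $1+\eta$. A light cell has total weight at most
$$a_U:=\bar x(U)/q_U=O(\eta^{18}).$$

*The load of a port.* For $z=z_Q$, let $N_z$ be the sum of $a_U$ over the light cells $U$ in $Q$ whose needed nodes other than $z$ are all open. By (5),
$$E[N_z\mid z\text{ open}]\le\frac{\pi_z+6\delta}{P(z\text{ open})}\le1+O(\eta).$$
Summing over the light cells in $Q$, we have $\sum a_U=O(\eta^{-6})$, and so $\sum a_U^2=O(\eta^{12})$.

Different light cells in $Q$ never need the same second port. So by (4), given $T$, each term of $N_z$ is independent of all but $O(\eta^{-2})$ others. Also, $E[N_z\mid T]$ is an affine function of the indicators of $T$ at these second ports, with coefficients at most $a_U$. The law of total variance and Lemma 3.1(ii) give $\mathrm{Var}\,N_z=O(\eta^{10})$.

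Call an open port *overloaded* if $N_z>E[N_z\mid z\text{ open}]+\eta$. We have $P(z\text{ open})\,\mathrm{Var}(N_z\mid z\text{ open})\le\mathrm{Var}\,N_z$. By Chebyshev's inequality, $z$ is overloaded with probability $O(\eta^8)$. Reset to zero the weights of all atoms that need an overloaded port. Since $q_U\ge\eta^6/2$, every atom still satisfies
$$Ew(a)\ge(1-O(\eta))\bar x(a).$$

*Fixing the outcome.* In one colour, the atoms of a demand receive total weight $O(\delta/\tau)=O(\eta^{26})$. The colours are independent. By (T2), the total over all colours is at least $1+\delta^\beta-O(\eta)$, except with probability $\exp(-\eta^{-20})$.

Join each light cell in $\Gamma^+$ to the ports it needs. The resulting graph has maximum degree $O(1/\delta)$. The weight $w(a)$ depends only on variables within distance $\eta^{-3}+O(1)$ of the cell of $a$ in this graph. So the bad event of a demand shares variables with at most $\exp(\eta^{-4})$ others. By (T1), fix an outcome with no bad event.

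*The hypergraph.* The resources are the nodes of the graphs $\Gamma^+$ of all colours, except that the two paired cells of a split interval count as one resource. Each atom $a$ of positive weight gives an edge of weight $w(a)$, consisting of its vertex and the resources it needs. If two mates both have positive weight, then their weights are equal. They give instead a single edge of that weight, containing both vertices.

Resources have degree at most $1+O(\eta)$. Demands have degree at least $1+\eta^{1/600}-O(\eta)$. A demand and a resource have codegree $O(\eta^{26})$. The edges containing two given resources all come from one light cell, so their total weight is $O(\eta^{18})$.

Two demands in a common edge lie at the first and last endpoints of an interval. No point is an endpoint of two intervals, so these pairs form a bipartite graph. After dividing all weights by $1+O(\eta)$, Lemma 4.1 applies with $\kappa=\eta$. Give every demand the colour of a chosen edge that covers it.

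Suppose that two adjacent vertices receive the same colour. Mates are non-adjacent, so the two vertices come from different edges, which have disjoint resources. Their cells $C$ and $C'$ are therefore distinct, and are not the two paired cells of one interval. Both are open, so they are not near. Hence they lie in a common hub $Q$.

If neither cell is light, they are adjacent in $\Gamma$. If exactly one is light, the other is adjacent to the open port $z_Q$. If both are light, their edges share $z_Q$. Each case is a contradiction. □

## 6 Circulants and the choice number

The factor $g(G)$ cannot be removed from Theorem 2.4. The obstruction is built from circulants.

**Proposition 6.1** *Let $\alpha\ge3$, let $q\le\alpha-1$ be a prime power, let $\delta>0$, and let $0<s<1+\frac{1-1/q}{\alpha-1}$. There is a connected circular interval graph with stability number $\alpha$, and a list assignment $L$, which has a fractional $L$-colouring of height at most $\delta$ and coverage at least $s$, but no $L$-colouring.*

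**Proof.** Take the circulant on $\{0,\dots,\alpha N-1\}$ in which vertices at cyclic distance less than $N$ are adjacent. Its maximum stable sets are the $N$ residue classes modulo $N$, each of size $\alpha$. Replace each vertex $v$ by a clique of twins $(v,a)$, $a\in\mathbb F_q$.

Choose non-zero linear forms $f_0,\dots,f_{\alpha-1}$ on $\mathbb F_q^2$ whose kernels include all $q+1$ lines through the origin. For each $t\in\mathbb F_q^2$, introduce $M=\lceil sN/q\rceil$ colours, available exactly at the vertices $(v,f_{\lfloor v/N\rfloor}(t))$. These vertices induce a copy of the circulant, which is $N$-colourable. So giving them weight $1/N$ yields a fractional $L$-colouring of height $1/N$ and coverage $qM/N\ge s$.

Any two points of $\mathbb F_q^2$ agree on some $f_i$. Hence two colour classes of size $\alpha$ over the same residue class would share a vertex. An $L$-colouring therefore has at most $N$ classes of size $\alpha$, and so
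$$q\alpha N\le q^2M(\alpha-1)+N,\qquad\text{that is,}\qquad\frac{qM}N\ge1+\frac{1-1/q}{\alpha-1}.$$
This fails for large $N$. □

In this example, the maximum stable sets preferred by different colours overlap. When all lists have the same size, we can let all colours use the same disjoint stable sets.

**Proof of Theorem 2.6.** We may assume that $G$ is connected. Let $S_1,\dots,S_k$ be the classes of an optimal colouring. The maximum degree is less than $2k$, so we may assume that $k$ is large. By Theorem 2.3, it suffices to colour $G$ from lists of size $\ell=\lceil k+k^{1-\beta/2}\rceil$.

If $G$ is a composition or $\alpha\ge k^{1/10}$, apply Theorem 2.4 with $x^c=1/k$ on $V_c$. Otherwise $G$ has a circular model and at most $k^{11/10}$ vertices. Number its gaps $1,\dots,\alpha$, and put $\zeta=k^{-1/5}$.

Give the pair $(j,c)$ *type* 0 if $|S_j\cap V_c|=\alpha$; in that case $S_j\subseteq V_c$. Otherwise let its type be the number of a gap that $S_j\cap V_c$ avoids. Let $\lambda_{c,i}$ be the fraction of indices $j$ for which $(j,c)$ has type $i$. Let $m_j\ell$ be the number of colours $c$ for which $(j,c)$ has type 0.

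Make the following choices independently. *Contract* $S_j$ with probability $\mu_j$, where $\mu_j=0$ if $m_j<\zeta$, $\mu_j=1$ if $m_j>1-\zeta$, and $\mu_j=m_j$ otherwise. Let each colour $c$ draw a type, choosing $i$ with probability $(\lambda_{c,i}+\zeta)/(1+(\alpha+1)\zeta)$.

Put $b_j=1/\mu_j$ if $S_j$ is contracted, and $b_j=1/(1-\mu_j)$ otherwise. Define
$$a_{j,c}=\frac{b_j}{k(\lambda_{c,i}+\zeta)}$$
if $c$ drew the type $i$ of $(j,c)$, and $S_j$ is contracted precisely when $i=0$. In all other cases put $a_{j,c}=0$. Then $a_{j,c}\le k^{-3/5}$.

Given the draw of $c$, the sum $\sum_ja_{j,c}$ has expectation at most $1-\zeta/2$. Given the status of $S_j$, for $v\in S_j$ the sum $\sum_{c\in L(v)}a_{j,c}$ has expectation at least
$$\frac{(1-\zeta)\ell}{k(1+(\alpha+1)\zeta)}.$$
There are $k^{O(1)}$ such sums. By (T2) and a union bound, there is an outcome in which all sums of the first kind are at most 1, and all sums of the second kind are at least $\ell/k-O(k^{-1/10})$.

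By Hall's theorem, the contracted classes can be given distinct colours that drew type 0, each available on the whole class. For every other colour, the vector $x^c=\sum_ja_{j,c}1_{S_j\cap V_c}$ is flexible by (b). Proposition 5.1, with $\delta=k^{-3/5}$, colours the remaining vertices with these colours. □

## 7 Open questions

We do not know whether the factor $g(G)$ is needed in Corollary 2.5. By Theorem 2.6, it can be dropped asymptotically when all lists have the same size. The graphs of Proposition 6.1 do not settle the question, since their fractional colourings are not restrictions of a single point of the polytope.

For fixed $\alpha$, the exact coverage needed as the height tends to zero is also open. For $\alpha=3$ our results place it between $5/4$ and $3/2$.

Finally, the exponent $\beta$ is surely far from the truth. It would be interesting to know whether every exponent below $1/2$ works in Theorem 2.4.

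## References

[1] N. Alon, J.H. Spencer, *The Probabilistic Method*, 4th edition, Wiley, (2016).

[2] J. Beck, T. Fiala, "Integer-making" theorems, *Discrete Applied Mathematics*, 3, (1981), 1-8.

[3] M. Bonamy, M. Delcourt, R. Lang, L. Postle, Edge-colouring graphs with local list sizes, *Journal of Combinatorial Theory Series B*, 165, (2024), 68-96.

[4] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, *Proc. 22nd SODA*, (2011), 1080-1097.

[5] M. Chudnovsky, P. Seymour, The structure of claw-free graphs, *Surveys in Combinatorics 2005*, London Math. Soc. Lecture Note Series 327, (2005), 153-171.

[6] M. Chudnovsky, P. Seymour, Claw-free graphs. VII. Quasi-line graphs, *Journal of Combinatorial Theory Series B*, 102, (2012), 1267-1294.

[7] M. Delcourt, L. Postle, Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings, arXiv:2204.08981.

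[8] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards*, 69B, (1965), 125-130.

[9] F. Eisenbrand, G. Oriolo, G. Stauffer, P. Ventura, The stable set polytope of quasi-line graphs, *Combinatorica*, 28, (2008), 45-67.

[10] H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Annals of Probability*, 20, (1992), 1893-1901.

[11] S. Gravier, F. Maffray, Choice number of 3-colorable elementary graphs, *Discrete Mathematics*, 165/166, (1997), 353-358.

[12] J. Kahn, Asymptotically good list-colorings, *Journal of Combinatorial Theory Series A*, 73, (1996), 1-59.

[13] J. Kahn, Asymptotics of the list-chromatic index for multigraphs, *Random Structures and Algorithms*, 17, (2000), 117-156.

[14] J. Kahn, P.M. Kayll, Fractional v. integral covers in hypergraphs of bounded edge size, *Journal of Combinatorial Theory Series A*, 78, (1997), 199-235.

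[15] A.D. King, B. Reed, Asymptotics of the chromatic number for quasi-line graphs, *Journal of Graph Theory*, 73, (2013), 327-341.

[16] S. Mishra, N. Narayanan, U. Shankar, Claw-free perfect graphs are chromatic-choosable, arXiv:2611.01068, (2026).

[17] M. Molloy, B. Reed, Near-optimal list colorings, *Random Structures and Algorithms*, 17, (2000), 376-402.

[18] G. Oriolo, Clique family inequalities for the stable set polytope of quasi-line graphs, *Discrete Applied Mathematics*, 132, (2003), 185-201.

[19] V. Rödl, On a packing and covering problem, *European Journal of Combinatorics*, 6, (1985), 69-78.

[20] *Total coloring of multigraphs*, preprint, arXiv:2612.22204, (2026).
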